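\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\numberwithin{equation}{section}

\title[Volatility and the Optimal Dividend Barrier]{Volatility and the Optimal Dividend Barrier\\ with Capital Injections over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when a riskier surplus calls for a higher dividend barrier in the finite-horizon dividend problem with capital injections. The surplus is a smooth, nondegenerate one-dimensional diffusion whose drift has slope below the discount rate. Marginal profits and costs are discounted constants, and the final surplus is paid out as a dividend. We prove that an increase of the local volatility raises the optimal barrier (weakly) at every date, provided that it takes place at levels where the drift is nonnegative. This condition is sharp: near any level with negative drift, there is an increase of a suitable volatility that lowers the barrier at some time to maturity. The proof rests on a Harnack-type inequality and on a nonlocal subsolution. For constant coefficients we prove that the barrier is concave in time, and we decide the conjecture of Ferrari and Schuhmann that it increases with the volatility. The conjecture is true if and only if the drift is nonnegative or the horizon does not exceed a critical value. This value is the zero of the boundary solving an explicit inverse first-passage problem for Brownian motion.
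\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60G40, 35R35, 91G05, 60J60

\section{Introduction}
\label{sec:intro}

Since de Finetti \cite{deFinetti}, the size of the reserve that a company should hold has been studied as a problem of optimal dividend distribution. In the variant proposed by Dickson and Waters \cite{DW}, ruin is ruled out because the shareholders cover every deficit, at a cost. Over an infinite horizon the optimal policy is typically described by one number: all the surplus above a constant barrier is paid out. We refer to Shreve et al.\ \cite{SLG}, L{\o}kka and Zervos \cite{LZ} and Ferrari \cite{Ferrari} for diffusion models, and to Kulenko and Schmidli \cite{KS} for the Cram\'er--Lundberg model.

A basic prediction of these models is precautionary: a riskier company keeps a larger reserve. For stationary problems, the monotonicity of the barrier in the volatility is proved, for instance, in Proposition 4.1 of \cite{Ferrari}; see also D\'ecamps et al.\ \cite{DMRV} for a related model of corporate cash holdings.

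When the horizon is finite the barrier is a curve, for which no formula is known. De Angelis and Ekstr\"om \cite{DAE} characterized it for the problem without injections. Ferrari and Schuhmann \cite{FS}, building on El Karoui and Karatzas \cite{EKK}, did so for a Brownian surplus with injections, by means of an optimal stopping problem with absorption. Xu et al.\ \cite{XXZ} have recently extended their analysis to injections made before the surplus is exhausted. In Section 5.1 of \cite{FS} the barrier is shown to be monotone in the drift, the discount rate, the marginal profit and the marginal cost. The volatility is left open, and the authors conjecture that the barrier increases with it. We are not aware of any later result on this question.

In this paper we answer it, for state-dependent as well as constant coefficients. The surplus follows
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t+dI_t,\qquad X_t\ge0,
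\]
where $D$ and $I$ are the cumulative dividends and injections. A unit of dividends earns $\eta$, a unit of injected capital costs $\kappa>\eta$, cash flows are discounted at rate $r$, and the final surplus is distributed. The coefficients are smooth and Lipschitz, $\sigma$ is bounded and bounded away from zero, and $\sup\mu'<r$. We write $b(s)$ for the optimal barrier when the time to maturity is $s$.

Our main result (Theorem \ref{thm:main}) is that the answer depends only on \emph{the sign of the drift at the levels where risk is added}. Given an open set $U$ of surplus levels, every increase of the volatility within $U$ raises the whole curve $b$, at least weakly, if and only if $\mu\ge0$ on $U$. No concavity of $\mu$ is needed, and $\mu$ may have any sign outside $U$.

The usual arguments do not give this. Concavity of the value function $V$ settles the stationary case, but over a finite horizon it only orders certain time averages of the barriers (Remark \ref{rem:average}). In optimal stopping, volatility is usually compared through convexity, as in Hobson \cite{Hobson} and Ekstr\"om \cite{Ekstrom}. Here, however, the marginal value $u=V_x$ solves an obstacle problem in divergence form. Raising $\sigma^2/2$ by a function $\xi\ge0$ produces the source term $(\xi u_x)_x$, which changes sign when $\xi$ is localized, whether or not $u$ is convex.

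We cancel this term by subtracting from $u$ a superposition of principal eigenfunctions, one for each interval $(0,y)$. The result is a subsolution of the riskier problem as long as $|u_x(s,y)|$ does not decay too fast in $s$, the admissible rate being set by the eigenvalue of $(0,y)$. We prove such a Harnack-type inequality at every level $y$ with $\mu(y)\ge0$. To our knowledge both steps are new. They are carried out on an implicit time discretization (Rothe's method, known in finance through Carr \cite{Carr}), and the second uses the classical principle that diffusion does not create sign changes (see Karlin \cite{Karlin}).

We then turn to constant coefficients, the setting of the conjecture (Theorem \ref{thm:const}). We show that $b$ is concave for all values of the parameters. For $\mu<0$ and $s<r^{-1}\log(\kappa/\eta)$ we find that $b(s)=|\mu|s+\sigma c(s)+o(\sigma)$ as $\sigma\downarrow0$, where $c$ solves an inverse first-passage problem. The function $c$ has exactly one zero $T_0$, and \emph{the conjecture holds for the horizon $T$ if and only if $\mu\ge0$ or $T\le T_0$}. The proof of concavity adapts the stretching argument of Kolmogorov et al.\ \cite{KPP}, which Berestycki and Tough \cite{BT} have used for another free-boundary problem. The identification of $c$ relies on a theorem of Ekstr\"om and Janson \cite{EJ}.

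Section \ref{sec:problem} describes the model and Section \ref{sec:main} states the two theorems. The first is proved in Section \ref{sec:proof} and the second in Section \ref{sec:case}. The Appendix contains the convergence of the discretization and the verification argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem Formulation}
\label{sec:problem}

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions, and let $\R_+:=[0,\infty)$. The following is assumed throughout.

\begin{assumption}
\label{ass}
The constants satisfy $r>0$ and $\kappa>\eta>0$. The functions $\mu,\sigma\in C^\infty(\R_+)$ are Lipschitz, and
\begin{itemize}
\item[(i)] $0<\inf\sigma\le\sup\sigma<\infty$;
\item[(ii)] the function $k:=r-\mu'$ satisfies $\inf k>0$.
\end{itemize}
\end{assumption}

Condition (ii) says that a retained unit of surplus earns less than the discount rate. It holds, for example, for constant drifts and for mean-reverting ones.

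Fix a time to maturity $s\ge0$ and an initial surplus $x\ge0$. A pair $(D,I)$ of adapted, nondecreasing, right-continuous processes with $D_{0-}=I_{0-}=0$ is \emph{admissible} if $\E[D_s+I_s]<\infty$ and the solution of
\begin{equation}
\label{eq:X}
X_t=x+\int_0^t\mu(X_\theta)\,d\theta+\int_0^t\sigma(X_\theta)\,dW_\theta-D_t+I_t
\end{equation}
stays nonnegative on $[0,s]$. The value function is
\begin{equation}
\label{eq:V}
V(s,x):=\sup_{(D,I)}\E\bigg[\int_{[0,s]}e^{-rt}\big(\eta\,dD_t-\kappa\,dI_t\big)+\eta e^{-rs}X_s\bigg].
\end{equation}

We set $a:=\sigma^2/2$ and $\gamma(x):=\exp\int_0^x(\mu/a)(y)\,dy$, and we introduce the operators
\begin{equation}
\label{eq:ops}
\cK\varphi:=a\varphi'+\mu\varphi=\frac a\gamma(\gamma\varphi)',\qquad
\cL\varphi:=(\cK\varphi)'-r\varphi=\frac1\gamma(\gamma a\varphi')'-k\varphi .
\end{equation}
The next result defines the barrier. For constant coefficients it is essentially contained in \cite{FS}. Its proof follows standard lines and is given in the Appendix.

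\begin{proposition}
\label{prop:barrier}
There is a bounded, continuous, nondecreasing function $b:\R_+\to\R_+$, with $b(0)=0$ and $b>0$ on $(0,\infty)$, such that the following hold.
\begin{itemize}
\item[(i)] $V\in C^{1,2}((0,\infty)\times\R_+)$. The function $u:=V_x$ is nondecreasing in $s$ and nonincreasing in $x$. For $s>0$ one has $u(s,0)=\kappa$, $u(s,x)>\eta$ if $x<b(s)$, and $u(s,x)=\eta$ if $x\ge b(s)$.
\item[(ii)] For every $p<\infty$, $u$ is locally of class $W^{1,2}_p$ on $\R_+^2\setminus\{(0,0)\}$, and
\begin{equation}
\label{eq:u}
u_s=\cL u+k\eta\one_{\{x>b(s)\}}\quad\text{a.e.},\qquad u(0,x)=\eta\quad\text{for }x>0.
\end{equation}
\item[(iii)] It is optimal in \eqref{eq:V} to pay $(x-b(s))^+$ at once and then to reflect $X_t$ at the endpoints of $[0,b(s-t)]$. Moreover,
\begin{equation}
\label{eq:Vlarge}
V(s,x)=\eta x+\eta\int_0^se^{-r(s-t)}\big(\mu(b(t))-rb(t)\big)\,dt,\qquad x\ge b(s).
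\end{equation}
\end{itemize}
\end{proposition}

With horizon $T$, the barrier in force at date $t$ is $b(T-t)$; this is the quantity denoted by $b(t)$ in \cite{FS}. In that paper $I$ is required to be the minimal process that keeps $X$ nonnegative. By (iii), this restriction changes neither the value nor the barrier.

From now on, a hat marks the objects associated with a second volatility $\hat\sigma$, the data $\mu,r,\kappa,\eta$ being unchanged.

\begin{remark}
\label{rem:average}
Let $\hat\sigma\ge\sigma$. Since $V_{xx}\le0$, the upper bound in Step 3 of the Appendix remains valid for the surplus with volatility $\hat\sigma$, so that $\hat V\le V$. By \eqref{eq:Vlarge},
\[
\int_0^se^{rt}\big(rb(t)-\mu(b(t))\big)\,dt\le\int_0^se^{rt}\big(r\hat b(t)-\mu(\hat b(t))\big)\,dt,\qquad s\ge0 .
\]
The map $x\mapsto rx-\mu(x)$ is increasing. Hence volatility raises the barrier in this averaged sense, whatever the sign of $\mu$. We shall see that the comparison at a given date behaves differently.
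\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix $\mu,r,\kappa,\eta$, and consider volatilities for which Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] Suppose that $\sigma\le\hat\sigma$ on $\R_+$, and that $\mu(x)\ge0$ whenever $\sigma(x)<\hat\sigma(x)$. Then
\[
b(s)\le\hat b(s)\quad\text{for all }s\ge0 .
\]
\item[(ii)] Conversely, let $U\subset(0,\infty)$ be an open set containing a point at which $\mu<0$. Then there are volatilities $\sigma\le\hat\sigma$ that coincide outside $U$, and $s>0$, such that $\hat b(s)<b(s)$.
\end{itemize}
\end{theorem}

The volatilities in (ii) are not constant, so Theorem \ref{thm:main} leaves open the conjecture of \cite{FS} for negative drift. To decide it, define
\begin{equation}
\label{eq:F}
\zeta:=\frac1r\log\frac\kappa\eta,\qquad F(s):=\frac{\eta\,(e^{rs}-1)}{\kappa-\eta}\wedge1,\quad s\ge0 .
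\end{equation}
Then $F$ is the distribution function of a law on $(0,\zeta)$. Let
\begin{equation}
\label{eq:h}
h(s,y):=\sup_{\tau\le s}\E\Big[F(s-\tau)\one_{\{\tau<s\}}+\one_{\{\tau=s,\ y+W_s<0\}}\Big],\qquad s\ge0,\ y\in\R,
\end{equation}
where $\tau$ ranges over stopping times. Theorem 2.3 of Ekstr\"om and Janson \cite{EJ}, applied to the survival function $1-F$, states the following. There is a lower semicontinuous $c:\R_+\to[-\infty,\infty]$ such that $h(s,y)=F(s)$ if and only if $y\ge c(s)$, and
\begin{equation}
\label{eq:IFP}
\tau_c:=\inf\{t>0:\ W_t\ge c(t)\}\quad\text{has distribution function }F.
\end{equation}
In other words, $c$ solves the inverse first-passage problem for $F$. It depends only on $r$ and $\kappa/\eta$.

\begin{theorem}
\label{thm:const}
Let $\mu\in\R$ and $\sigma>0$ be constants, and write $b(s;\sigma)$ for the barrier.
\begin{itemize}
\item[(i)] The function $s\mapsto b(s;\sigma)$ is concave on $\R_+$.
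\item[(ii)] The function $c$ is finite and concave on $(0,\zeta)$. It has exactly one zero $T_0$ there, it is positive before $T_0$ and negative after, and
\begin{equation}
\label{eq:T0}
\frac1r\log\frac{\kappa+\eta}{2\eta}\le T_0<\frac1r\log\frac\kappa\eta .
\end{equation}
\item[(iii)] If $\mu<0$ and $0<s<\zeta$, then $b(s;\sigma)=|\mu|s+\sigma c(s)+o(\sigma)$ as $\sigma\downarrow0$.
\item[(iv)] Let $T>0$. The map $\sigma\mapsto b(T-t;\sigma)$ is nondecreasing on $(0,\infty)$ for every $t\in[0,T]$ if and only if
\[
\mu\ge0\qquad\text{or}\qquad T\le T_0 .
\]
\end{itemize}
\end{theorem}

The critical horizon does not depend on the size of the negative drift, and it need not be long. For $r=0.05$ and $\kappa/\eta=1.1$, \eqref{eq:T0} places it between $0.97$ and $1.91$. Part (iv) concerns the whole curve, as the conjecture does. We make no claim about an individual time to maturity $s\ge\zeta$ when $\mu<0$.

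%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{On the Proof of Theorem \ref{thm:main}}
\label{sec:proof}

The first three subsections prove part (i). They work with a time discretization of \eqref{eq:u}, so that no regularity of the free boundary is needed. Part (ii) is proved in Section \ref{sec:sharp}.

\subsection{An Implicit Time Discretization}

Fix $\delta>0$. We shall repeatedly use the following form of the maximum principle.

\begin{lemma}
\label{lem:MP}
Let $\varphi$ be $C^1$ and piecewise $C^2$ on a bounded open interval $J\subset\R_+$, with $\limsup\varphi\le0$ at both endpoints. If $(1-\delta\cL)\varphi\le0$ a.e.\ on $J\cap\{\varphi>0\}$, then $\varphi\le0$ on $J$.
\end{lemma}

\begin{proof}
By \eqref{eq:ops}, $\gamma a\varphi'$ is strictly increasing on each component of $\{\varphi>0\}$. Hence $\varphi$ cannot have a positive interior maximum.
\end{proof}

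Let $u_0\equiv\eta$ and $b_0:=0$. For $n\ge1$ we look for $b_n>0$ and $u_n\in C^1(\R_+)\cap C^2([0,b_n])$ such that
\begin{equation}
\label{eq:scheme}
u_n-u_{n-1}=\delta\cL u_n\ \text{ on }(0,b_n),\qquad u_n(0)=\kappa,\qquad u_n=\eta\ \text{ on }[b_n,\infty).
\end{equation}
We write
\[
\Delta_0:=0,\qquad\Delta_n:=u_n-u_{n-1},\qquad p_n:=-u_n' .
\]
Thus $\Delta_1(0)=\kappa-\eta$, and $\Delta_n(0)=0$ for $n\ge2$. Note that $\cL\eta=-k\eta$. If $(b_n)$ is increasing, it follows that, a.e.\ on $(0,\infty)$ and for $n\ge1$,
\begin{align}
(1-\delta\cL)u_n&=u_{n-1}+\delta k\eta\one_{(b_n,\infty)},\label{eq:un}\\
(1-\delta\cL)\Delta_n&=\Delta_{n-1}-\delta k\eta\one_{(b_{n-1},b_n)}.\label{eq:Dn}
\end{align}

\begin{lemma}
\label{lem:scheme}
Problem \eqref{eq:scheme} has a unique solution with $(b_n)$ strictly increasing. For $n\ge1$,
\[
\Delta_n>0\text{ on }(0,b_n),\qquad\Delta_n'\le0\text{ on }[b_{n-1},\infty),\qquad p_n>0\text{ on }[0,b_n).
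\]
Moreover $b_n\le B$, where $B<\infty$ depends only on $\mu,r,\kappa,\eta$ and on positive lower and upper bounds for $\sigma$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$ let $G_\lambda$ solve $(aG')'-\mu G'=(r+\lambda)G$, with $G(0)=0$ and $a(0)G'(0)=1$. Since $(aG'/\gamma)'=(r+\lambda)G/\gamma$, we have $G_\lambda'\ge\gamma/a>0$. If $\varphi$ is $C^1$ and piecewise $C^2$ on $[0,z]$, with $\varphi(z)=\varphi'(z)=0$, two integrations by parts give
\begin{equation}
\label{eq:green}
\varphi(0)=\int_0^zG_\lambda\,(\cL-\lambda)\varphi\,dx .
\end{equation}

Suppose that the solution has been constructed up to $n-1$. For $z\ge b_{n-1}$, let $\phi$ solve $\phi-u_{n-1}=\delta\cL\phi$ on $[0,z]$, with $\phi(z)=\eta$ and $\phi'(z)=0$. The difference $\phi-u_{n-1}$ satisfies \eqref{eq:Dn} with $z$ in place of $b_n$. By \eqref{eq:green},
\[
\phi(0)-u_{n-1}(0)=\eta\int_{b_{n-1}}^zkG_{1/\delta}\,dx-\frac1\delta\int_0^{b_{n-1}}G_{1/\delta}\,\Delta_{n-1}\,dx .
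\]
The right-hand side is continuous and strictly increasing in $z$, and tends to $+\infty$. At $z=b_{n-1}$ it is strictly smaller than $\kappa-u_{n-1}(0)$. Hence $\phi(0)=\kappa$ for exactly one $z=:b_n>b_{n-1}$, and this defines $u_n$.

On $(b_{n-1},b_n)$ we have $(\gamma a\Delta_n')'=\gamma\big((k+1/\delta)\Delta_n+k\eta\big)$. Integrating leftwards from $\Delta_n(b_n)=\Delta_n'(b_n)=0$, we obtain $\Delta_n'<0<\Delta_n$ on $[b_{n-1},b_n)$. On $(0,b_{n-1})$ we have $(1-\delta\cL)\Delta_n=\Delta_{n-1}>0$. Thus $\Delta_n\ge0$ there by Lemma \ref{lem:MP}, and the strict inequality excludes an interior zero. Next, $(\gamma au_n')'=\gamma(\Delta_n/\delta+ku_n)>0$ on $(0,b_n)$ and $u_n'(b_n)=0$, so that $p_n>0$ on $[0,b_n)$.

Finally, \eqref{eq:green} with $\lambda=0$ and $\varphi=u_n-\eta$ gives
\[
\kappa-\eta=\int_0^{b_n}G_0\,\big(\Delta_n/\delta+k\eta\big)\,dx\ge\eta\,(\inf k)\,(b_n-1)^+\int_0^1\frac\gamma a\,dx,
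\]
which provides $B$.
\end{proof}

The next lemma is proved in the Appendix, together with Proposition \ref{prop:barrier}.

\begin{lemma}
\label{lem:conv}
For every $s\ge0$ one has $b_{\lceil s/\delta\rceil}\to b(s)$ as $\delta\downarrow0$.
\end{lemma}

\subsection{A Harnack-Type Inequality}

We say that a function $\varphi$ is \emph{of type $(-,+)$} on an interval if the interval contains no points $x_1<x_2$ with $\varphi(x_1)>0>\varphi(x_2)$.

\begin{lemma}
\label{lem:ratio}
For $n\ge1$, the ratio $\rho_n:=\Delta_{n-1}/\Delta_n$ is nonincreasing on $(0,b_n)$.
\end{lemma}

\begin{proof}
It suffices to show that, for every $\theta>0$ and $n\ge0$, the function $E_n:=\Delta_{n+1}-\theta\Delta_n$ is of type $(-,+)$ on $(0,\infty)$. This is clear for $E_0=\Delta_1$. Let $n\ge1$ and assume it for $E_{n-1}$. We have $E_n(0)\le0$, and $E_n\ge0$ on $[b_n,\infty)$. By \eqref{eq:Dn},
\[
(1-\delta\cL)E_n=f_n:=E_{n-1}+\theta\delta k\eta\one_{(b_{n-1},b_n)}\quad\text{a.e.\ on }(0,b_n).
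\]
Since $E_{n-1}\ge0$ on $[b_{n-1},\infty)$, the function $f_n$ is of type $(-,+)$ on $(0,b_n)$.

Suppose that $E_n(x_1)>0>E_n(x_2)$ for some $x_1<x_2$. Let $J_1$ be the component of $\{E_n>0\}$ containing $x_1$, and $J_2$ the component of $\{E_n<0\}$ containing $x_2$. Both lie in $(0,b_n)$, and $E_n$ vanishes at their endpoints. By Lemma \ref{lem:MP}, applied to $\pm E_n$, the function $f_n$ is positive somewhere in $J_1$ and negative somewhere in $J_2$. As $J_1$ lies to the left of $J_2$, this is a contradiction.
\end{proof}

For $y>0$, let $\alpha(y)$ and $\varphi_y$ be the principal eigenvalue and eigenfunction of
\begin{equation}
\label{eq:eig}
(\cK\varphi)'=-\alpha\varphi\ \text{ on }(0,y),\qquad\varphi(0)=0,\qquad\cK\varphi(y)=0,
\end{equation}
normalized by $\varphi_y(y)=1$. In terms of $\psi=\gamma\varphi$, this is the regular Sturm--Liouville problem
\begin{equation}
\label{eq:SL}
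(a\psi'/\gamma)'=-\alpha\psi/\gamma,\qquad\psi(0)=0,\qquad\psi'(y)=0 .
\end{equation}
Hence $\alpha(y)>0$, $\varphi_y>0$ on $(0,y]$, and $\alpha$ is continuous. Also, $\varphi_y(x)$ and its $x$-derivatives are jointly continuous on $\{0\le x\le y,\ y>0\}$. Substituting $\psi=\gamma^{1/2}g$ in the Rayleigh quotient of \eqref{eq:SL}, we find
\begin{equation}
\label{eq:rayleigh}
\alpha(y)=\min\bigg\{\int_0^y\Big(a(g')^2+\mu gg'+\frac{\mu^2}{4a}g^2\Big)dx:\ g\in H^1(0,y),\ g(0)=0,\ \int_0^yg^2dx=1\bigg\}.
\end{equation}

\begin{proposition}
\label{prop:harnack}
If $y>0$ and $\mu(y)\ge0$, then
\begin{equation}
\label{eq:harnack}
p_n(y)-p_{n-1}(y)\ge-\delta\,\alpha(y)\,p_n(y)\qquad\text{for all }n\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
The left-hand side equals $-\Delta_n'(y)$, so we may assume that $\Delta_n'(y)>0$. By Lemma \ref{lem:scheme} we then have $y<b_{n-1}$. In particular $n\ge2$ and $\Delta_n(0)=0$. Set
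\[
\beta:=\frac{\rho_n(y)-1}\delta-r .
\]
We use Lemma \ref{lem:ratio} first to the left of $y$ and then to its right.

\smallskip
\textbf{Step 1.} We show that $\beta\le\alpha(y)$. On $(0,y)$ we have $\rho_n\ge\rho_n(y)$, so that by \eqref{eq:Dn}
\[
(\cK\Delta_n)'=\Big(\frac{1-\rho_n}\delta+r\Big)\Delta_n\le-\beta\Delta_n .
\]
Multiply by $\psi=\gamma\varphi_y$ and integrate by parts twice. By \eqref{eq:SL} and $\Delta_n(0)=0$,
\[
\psi(y)\,\cK\Delta_n(y)\le\big(\alpha(y)-\beta\big)\int_0^y\psi\,\Delta_n\,dx .
\]
The left-hand side is positive, because $\Delta_n'(y)>0$ and $\mu(y)\ge0$. The claim follows.

\smallskip
\textbf{Step 2.} For $j\in\{n-1,n\}$, integrate $\Delta_j/\delta=(\cK u_j)'-ru_j$ over $(y,b_j)$. Since $\cK u_j(b_j)=\eta\mu(b_j)$, rearranging gives
\begin{equation}
\label{eq:flux}
a(y)p_j(y)=\frac1\delta\int_y^\infty\Delta_j\,dx+r\int_y^\infty(u_j-\eta)\,dx+\eta\int_y^{b_j}k\,dx+\mu(y)\big(u_j(y)-\eta\big).
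\end{equation}
All four terms are nonnegative, and the last two are nondecreasing in $j$. Let $Q:=\int_y^\infty\Delta_n\,dx$. Then $Q\le\delta a(y)p_n(y)$. Moreover $\Delta_{n-1}\le\rho_n(y)\Delta_n$ on $(y,\infty)$. Subtracting the two instances of \eqref{eq:flux} and using Step 1, we conclude that
\[
a(y)\big(p_n(y)-p_{n-1}(y)\big)\ge\frac{1-\rho_n(y)}\delta\,Q+rQ=-\beta Q\ge-\alpha(y)Q\ge-\delta\alpha(y)a(y)p_n(y).\qedhere
\]
\end{proof}

\subsection{Constructing a Nonlocal Subsolution}

We first compare two volatilities that are close to each other.

\begin{proposition}
\label{prop:step}
Let $\sigma$ and $\hat\sigma$ be as in Theorem \ref{thm:main}-(i). Let $B$ be an upper bound for $(b_n)$, and assume that
\begin{equation}
\label{eq:close}
\Big(\frac1a-\frac1{\hat a}\Big)\mu^2\le4r\quad\text{on }[0,B].
\end{equation}
Then $b_n\le\hat b_n$ for all $n$.
\end{proposition}

\begin{proof}
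Let $\xi:=\hat a-a\ge0$. By \eqref{eq:rayleigh} and \eqref{eq:close} we have $\hat\alpha(y)+r\ge\alpha(y)$ for $0<y\le B$. Since $\mu\ge0$ on $\{\xi>0\}$, and every $p_n$ vanishes on $[B,\infty)$, Proposition \ref{prop:harnack} yields
\begin{equation}
\label{eq:sign}
\xi(y)\Big[p_n(y)-p_{n-1}(y)+\delta\big(\hat\alpha(y)+r\big)p_n(y)\Big]\ge0,\qquad y>0,\ n\ge1 .
\end{equation}

\smallskip
\textbf{Step 1.} For $x>0$ and $n\ge0$ define
\begin{equation}
\label{eq:sub}
C_n(x):=\int_x^\infty\frac{\xi(y)}{\hat a(y)}\,p_n(y)\,\hat\varphi_y(x)\,dy,\qquad\tilde u_n:=u_n-C_n .
\end{equation}
Then $C_n\ge0$, $C_n=0$ on $[b_n,\infty)$, and $C_n\in C^2((0,b_n))$. As $\hat\varphi_x(x)=1$,
\[
\hat\cK C_n(x)=-\xi(x)p_n(x)+\int_x^\infty\frac{\xi(y)}{\hat a(y)}\,p_n(y)\,\hat\cK\hat\varphi_y(x)\,dy .
\]
On the other hand, $\hat\cK u_n=\cK u_n-\xi p_n$. The term $\xi p_n$ therefore cancels, and
\[
\hat\cK\tilde u_n(x)=\cK u_n(x)-\int_x^\infty\frac{\xi(y)}{\hat a(y)}\,p_n(y)\,\hat\cK\hat\varphi_y(x)\,dy .
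\]
Differentiating once more produces no boundary term, because $\hat\cK\hat\varphi_x(x)=0$. By \eqref{eq:eig},
\[
\hat\cL\tilde u_n(x)=\cL u_n(x)+\int_x^\infty\frac{\xi(y)}{\hat a(y)}\,\big(\hat\alpha(y)+r\big)\,p_n(y)\,\hat\varphi_y(x)\,dy .
\]
Together with \eqref{eq:scheme} and \eqref{eq:sign}, this shows that for $x\in(0,b_n)$
\begin{equation}
\label{eq:subineq}
\big(\delta\hat\cL\tilde u_n-\tilde u_n+\tilde u_{n-1}\big)(x)=\int_x^\infty\frac{\xi(y)}{\hat a(y)}\Big[p_n-p_{n-1}+\delta(\hat\alpha+r)p_n\Big](y)\,\hat\varphi_y(x)\,dy\ge0 .
\end{equation}

\smallskip
\textbf{Step 2.} We claim that $e_n:=\tilde u_n-\hat u_n\le0$ on $(0,\infty)$. We have $e_0=0$. Assume that $e_{n-1}\le0$. On $[b_n,\infty)$ one has $e_n=\eta-\hat u_n\le0$. Also $e_n\le u_n-\hat u_n$, which tends to zero at the origin. By \eqref{eq:subineq}, and by \eqref{eq:un} for $\hat u_n$,
\[
(1-\delta\hat\cL)e_n\le e_{n-1}\le0\quad\text{a.e.\ on }(0,b_n).
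\]
The claim follows from Lemma \ref{lem:MP}.

\smallskip
\textbf{Step 3.} For $0<x<b_n$, Step 2 gives
\[
\hat u_n(x)-\eta\ge\int_x^{b_n}p_n(y)\Big(1-\frac{\xi(y)}{\hat a(y)}\,\hat\varphi_y(x)\Big)dy .
\]
As $x\uparrow b_n$, the factor in parentheses tends to $a(b_n)/\hat a(b_n)>0$, uniformly in $y\in[x,b_n]$. Hence $\hat u_n(x)>\eta$ for all $x<b_n$ close to $b_n$, and so $\hat b_n\ge b_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}-(i)}]
For $j=0,\dots,N$ define $a^{(j)}$ by
\[
\frac1{a^{(j)}}=\Big(1-\frac jN\Big)\frac1a+\frac jN\,\frac1{\hat a}.
\]
The corresponding volatilities satisfy Assumption \ref{ass}, increase with $j$, and differ from each other only where $\mu\ge0$. They lie between $\sigma$ and $\hat\sigma$, so Lemma \ref{lem:scheme} provides a bound $B$ that does not depend on $j$, $N$ or $\delta$. For $N$ large, every consecutive pair satisfies \eqref{eq:close}. Applying Proposition \ref{prop:step} $N$ times, we get $b_n\le\hat b_n$ for all $n$ and all $\delta>0$. Lemma \ref{lem:conv} completes the proof.
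\end{proof}

\subsection{On the Necessity of the Sign Condition}
\label{sec:sharp}

Where the drift is negative and the volatility is very small, $u$ travels to the right as a sharp front. A short interval of large volatility smears the front. Just after the front's arrival time, the marginal value at the right end of that interval is then lower than before, and this later shows up as a lower barrier.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}-(ii)}]
Choose $x_0\in U$ with $\mu(x_0)<0$, and let $\bar x:=\inf\{x>x_0:\mu(x)\ge0\}\le\infty$. On $[x_0,\bar x)$ set
\[
\vartheta(x):=\int_{x_0}^x\frac{dy}{|\mu(y)|},\qquad R(x):=\int_{x_0}^x\frac{k(y)}{|\mu(y)|}\,dy .
\]
Both functions increase to $+\infty$ as $x\uparrow\bar x$, since $\mu$ is Lipschitz. Fix $x_1\in U\cap(x_0,\bar x)$ such that $\kappa_1:=\kappa e^{-R(x_1)}>\eta$. Let $x_2:=x_1+\ell$, where $\ell>0$ is so small that $[x_1,x_2]\subset U\cap(x_0,\bar x)$ and $\kappa e^{-R(x_2)}>\eta$. The value of $\ell$ is fixed in Step 3.

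For large $j$ choose smooth functions $1/j\le a_j\le\hat a_j\le j$ with
\begin{align*}
&a_j=j\ \text{ on }[0,x_0-1/j],&&a_j=1/j\ \text{ on }[x_0,\infty),\\
&\hat a_j=j\ \text{ on }[x_1+1/j,x_2-1/j],&&\hat a_j=a_j\ \text{ outside }(x_1,x_2).
\end{align*}
In this proof, $(u^j,b^j)$ and $(\hat u^j,\hat b^j)$ are the corresponding objects of Proposition \ref{prop:barrier}. By monotonicity and Helly's theorem, along a subsequence $u^j\to u$ and $\hat u^j\to\hat u$ a.e., while $b^j\to b$ and $\hat b^j\to\hat b$ pointwise in $[0,\infty]$. The limits $u,\hat u$ can be taken monotone in each variable. It suffices to find $s$ with $\hat b(s)<b(s)$.

\smallskip
\textbf{Step 1.} We identify the limits where the volatility is large. Fix $0\le\chi\in C_c^\infty(\R_+)$ and write $\langle\phi\rangle(x):=\int_0^\infty\phi(s,x)\chi(s)\,ds$. Let $\Psi_j:=a_j\langle u^j\rangle'+\mu\langle u^j\rangle$. By \eqref{eq:u}, on $(0,\infty)$,
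\begin{equation}
\label{eq:Psi}
\Psi_j'=-\int_0^\infty(u^j-\eta)\chi'\,ds+\big\langle ru^j-k\eta\one_{\{x>b^j\}}\big\rangle .
\end{equation}
Hence the $\Psi_j$ are uniformly Lipschitz. On an interval where $a_j=1/j$, the term $a_j\langle u^j\rangle'$ tends to zero in $L^1$, because $\langle u^j\rangle$ is monotone and uniformly bounded. It follows that the $\Psi_j$ are uniformly bounded on bounded sets, and that a subsequence converges to a continuous function $\Psi$. Since $u^j_x\le0$,
\begin{equation}
\label{eq:Psilim}
\Psi\le\mu\langle u\rangle\ \text{ a.e.},\quad\text{with equality on the intervals where }a_j=1/j .
\end{equation}
Where $a_j=j$, we have $\langle u^j\rangle'=(\Psi_j-\mu\langle u^j\rangle)/j\to0$ uniformly. All of this applies equally to the second family. As $\chi$ is arbitrary, we conclude that, almost everywhere,
\[
u=\hat u=\kappa\ \text{ for }x\in(0,x_0),\qquad\hat u(s,x)=\Lambda(s)\ \text{ for }x\in(x_1,x_2),
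\]
for some nondecreasing function $\Lambda$.

By \eqref{eq:Psilim} and the continuity of $\Psi$, we have $\mu(x_0)\langle u\rangle(x_0+)\le\mu(x_0)\langle u\rangle(x_0-)$. Since $\mu(x_0)<0$ and $u$ is nonincreasing in $x$, there is no jump at $x_0$. The same holds for $\hat u$ at $x_0$ and at $x_2$. Thus, for a.e.\ $s$,
\begin{equation}
\label{eq:traces}
u(s,x_0+)=\hat u(s,x_0+)=\kappa,\qquad\hat u(s,x_2+)=\Lambda(s).
\end{equation}

\smallskip
\textbf{Step 2.} We identify the limits where the volatility is small. Passing to the limit in the weak form of \eqref{eq:u}, we find
\[
u_s+|\mu|u_x=-ku+k\eta\one_{\{x>b(s)\}}\quad\text{on }(0,\infty)\times(x_0,\bar x),
\]
with initial value $\eta$. Moreover $u\ge\eta$, with equality a.e.\ on $\{x>b(s)\}$. On almost every characteristic $s-\vartheta(x)=\text{const}$, the function $u$ is therefore absolutely continuous, and it decays at rate $k$ as long as it exceeds $\eta$. A characteristic that carries the value $q$ at level $z$ thus carries the value
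\begin{equation}
\label{eq:char}
\max\big\{\eta,\ q\,e^{-(R(x)-R(z))}\big\}
\end{equation}
at level $x>z$. The derivative along characteristics vanishes a.e.\ on $\{u=\eta\}$, so the equation also shows that $\{u=\eta\}=\{x>b(s)\}$ up to a null set. The same statements hold for $(\hat u,\hat b)$ over $(x_0,x_1)$ and over $(x_2,\bar x)$. With \eqref{eq:traces} we obtain, for a.e.\ $s$,
\begin{equation}
\label{eq:inflow}
u(s,x_2+)=\kappa e^{-R(x_2)}\ \text{ if }s>\vartheta(x_2),\qquad
\hat u(s,x_1-)=\begin{cases}\eta,&s<\vartheta(x_1),\\ \kappa_1,&s>\vartheta(x_1).\end{cases}
\end{equation}

\smallskip
\textbf{Step 3.} We compare the two limits at $x_2$. Integrate \eqref{eq:Psi}, written for the second family, over $(x_1,x_2)$, and let $j\to\infty$. By \eqref{eq:Psilim} and \eqref{eq:traces}, in the sense of distributions,
\[
\ell\Lambda'(s)=|\mu(x_1)|\,\hat u(s,x_1-)-|\mu(x_2)|\,\Lambda(s)+O(\ell),
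\]
where $O(\ell)$ is a function bounded by a constant times $\ell$. In particular $\Lambda$ is Lipschitz. By \eqref{eq:inflow} and monotonicity in $x$, we have $\Lambda=\eta$ on $[0,\vartheta(x_1)]$. After that time, $\ell\Lambda'=|\mu(x_1)|(\kappa_1-\Lambda)+O(\ell)$. With $s_\ell:=\vartheta(x_1)+2\ell/|\mu(x_1)|$, it follows that
\[
\Lambda(s_\ell)=\kappa_1-e^{-2}(\kappa_1-\eta)+O(\ell).
\]
On the other hand, $\kappa e^{-R(x_2)}=\kappa_1+O(\ell)$ and $\vartheta(x_2)=\vartheta(x_1)+\ell/|\mu(x_1)|+O(\ell^2)$. The constants in these estimates do not depend on the subsequence. We may therefore fix $\ell$ at the outset so that
\[
\vartheta(x_2)<s_\ell\qquad\text{and}\qquad\Lambda(s_\ell)<\kappa e^{-R(x_2)} .
\]

Consider the characteristics that leave $x_2$ at times in $(\vartheta(x_2),s_\ell)$, and on them the levels $x\in(x_2,\bar x)$ with
\[
\Lambda(s_\ell)<\eta\,e^{R(x)-R(x_2)}<\kappa e^{-R(x_2)} .
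\]
These points $(s,x)$ form a nonempty open set, on which $\hat u=\eta<u$ a.e.\ by \eqref{eq:traces}--\eqref{eq:inflow}. By Step 2, almost all of them satisfy $\hat b(s)<x\le b(s)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Deciding the Conjecture:\\ a Case Study with Constant Coefficients}
\label{sec:case}

In this section $\mu$ and $\sigma$ are constants, so that $k\equiv r$ and $\cL$ commutes with translations.

\subsection{Concavity of the Barrier}

\begin{proposition}
\label{prop:concave}
The function $b$ is concave on $\R_+$.
\end{proposition}

\begin{proof}
Fix $\delta>0$ and $z>0$, and let $H_n(x):=u_{n+1}(x+z)-u_n(x)$. Then $H_0\ge0$. For $n\ge1$ we have $H_n(0)<0$, and $H_n(x)=0$ for large $x$. By \eqref{eq:un},
\[
(1-\delta\cL)H_n=H_{n-1}+\delta r\eta\big(\one_{\{x+z>b_{n+1}\}}-\one_{\{x>b_n\}}\big)\quad\text{a.e.}
\]
The first indicator vanishes where $H_n>0$, and the second vanishes where $H_n<0$. Hence
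\begin{equation}
\label{eq:Hn}
(1-\delta\cL)H_n\le H_{n-1}\ \text{ on }\{H_n>0\},\qquad(1-\delta\cL)H_n\ge H_{n-1}\ \text{ on }\{H_n<0\}.
\end{equation}
By Lemma \ref{lem:MP}, every component of $\{H_n>0\}$ contains a point where $H_{n-1}>0$. Likewise, every component of $\{H_n<0\}$ that does not touch the origin contains a point where $H_{n-1}<0$. By induction, each $H_n$ is of type $(-,+)$.

Now let $n\ge1$ and $z>b_{n+1}-b_n$. Then $H_n<0$ immediately to the left of $b_n$, and $H_n=0$ on $[b_n,\infty)$. Being of type $(-,+)$, the function $H_n$ is nonpositive everywhere. By \eqref{eq:Hn} and Lemma \ref{lem:MP}, so is $H_{n+1}$. Evaluating $H_{n+1}$ at $b_{n+1}$ gives $b_{n+2}\le b_{n+1}+z$. Therefore
\[
b_{n+2}-b_{n+1}\le b_{n+1}-b_n,\qquad n\ge1 .
\]
By Lemma \ref{lem:conv}, $b$ is concave on $(0,\infty)$, and hence on $\R_+$ by continuity.
\end{proof}

\subsection{The Limit of Small Volatility}

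We use the representation of the marginal value obtained by Ferrari and Schuhmann \cite[Theorem 3.2 and Section 5]{FS}. In our notation it reads
\begin{equation}
\label{eq:OS}
u(s,x)=\sup_{\tau\le s}\E\Big[\eta e^{-r\tau}\one_{\{\tau<S(x)\}}+\kappa e^{-rS(x)}\one_{\{\tau\ge S(x)\}}\Big],
\end{equation}
where $S(x):=\inf\{t\ge0:x+\mu t+\sigma W_t\le0\}$. We extend $u$ by $\kappa$ for $x<0$, in agreement with \eqref{eq:OS}.

We also record a bound on $c$. Let $\mathcal N$ be the standard normal distribution function. Taking $\tau=s$ in \eqref{eq:h} gives $h(s,y)\ge\mathcal N(-y/\sqrt s)$, and therefore
\begin{equation}
\label{eq:clower}
c(s)\ge\sqrt s\;\mathcal N^{-1}\big(1-F(s)\big)>-\infty,\qquad0<s<\zeta .
\end{equation}

\begin{proposition}
\label{prop:limit}
Let $\mu<0$ and $0<s<\zeta$. Then
\[
c_\sigma(s):=\frac{b(s;\sigma)-|\mu|s}\sigma
\]
is nondecreasing in $\sigma$, and it converges to $c(s)$ as $\sigma\downarrow0$.
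\end{proposition}

\begin{proof}
\textbf{Step 1.} Define
\[
h_\sigma(s,y):=\frac{e^{rs}u(s,|\mu|s+\sigma y)-\eta}{\kappa-\eta},\qquad M(s):=\frac{\kappa e^{rs}-\eta}{\kappa-\eta}.
\]
Then $h_\sigma(s,y)\ge F(s)$, with equality if and only if $y\ge c_\sigma(s)$. By \eqref{eq:OS},
\begin{equation}
\label{eq:hsigma}
h_\sigma(s,y)=\sup_{\tau\le s}\E\Big[F(s-\tau)\one_{\{\tau<S_\sigma\}}+M(s-S_\sigma)\one_{\{\tau\ge S_\sigma\}}\Big],
\end{equation}
where
\[
S_\sigma:=\inf\Big\{t\in[0,s]:\ y+W_t\le-\frac{|\mu|}\sigma(s-t)\Big\},\qquad\inf\emptyset=\infty .
\]
The time $S_\sigma$ is nonincreasing in $\sigma$. Since $M$ is increasing and $M>F$, for each $\tau$ the reward in \eqref{eq:hsigma} is a nonincreasing function of $S_\sigma$. Hence $h_\sigma$, and with it $c_\sigma$, is nondecreasing in $\sigma$.

Consider the time that equals $s$ on $\{y+W_s<0\}$ and $\infty$ otherwise. It is at least $S_\sigma$. As $F(0)=0$ and $M(0)=1$, putting it in place of $S_\sigma$ turns \eqref{eq:hsigma} into \eqref{eq:h}. Thus $h_\sigma\ge h$ and $c_\sigma\ge c$.

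\smallskip
\textbf{Step 2.} We show that $h_\sigma\to h$ pointwise. Fix $\varepsilon\in(0,s)$. By continuity of the Brownian paths, the probability of
\[
N_\sigma:=\{S_\sigma<s-\varepsilon\}\cup\{S_\sigma\le s,\ y+W_s\ge0\}
\]
tends to zero with $\sigma$. Given $\tau$, let $\tau':=\tau$ if $\tau<s-\varepsilon$, and $\tau':=s$ otherwise. Outside $N_\sigma$, the reward of $\tau$ in \eqref{eq:hsigma} exceeds that of $\tau'$ in \eqref{eq:h} by at most $F(\varepsilon)+M(\varepsilon)-1$. Hence
\[
h_\sigma(s,y)\le h(s,y)+F(\varepsilon)+M(\varepsilon)-1+M(s)\,\mathbb P(N_\sigma).
\]
Let $\sigma\downarrow0$ and then $\varepsilon\downarrow0$.

\smallskip
\textbf{Step 3.} Let $c_0:=\lim_{\sigma\downarrow0}c_\sigma\ge c$. By \eqref{eq:clower} and Proposition \ref{prop:concave}, $c_0$ is finite and concave on $(0,\zeta)$. Thus $O:=\{(s,y):0<s<\zeta,\ y<c_0(s)\}$ is open. By \eqref{eq:u}, $h_\sigma$ solves the heat equation $\partial_sh_\sigma=\frac12\partial_{yy}h_\sigma$ for $-|\mu|s/\sigma<y<c_\sigma(s)$. For small $\sigma$ this region contains any given compact subset of $O$. The $h_\sigma$ are uniformly bounded, so their limit $h$ solves the heat equation in $O$.

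In particular, $h(s,\cdot)$ is real analytic on $(-\infty,c_0(s))$. If $c(s)<c_0(s)$, then $h(s,\cdot)$ equals $F(s)$ on a subinterval, and hence on the whole of $(-\infty,c_0(s))$. This contradicts \eqref{eq:clower}. Therefore $c_0=c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:const}}]
Parts (i) and (iii) follow from Propositions \ref{prop:concave} and \ref{prop:limit}.

(ii) Step 3 above, applied with any $\mu<0$, shows that $c$ is finite and concave on $(0,\zeta)$. By \eqref{eq:clower}, $c(s)>0$ whenever $0<F(s)<1/2$, that is, for $0<s<\frac1r\log\frac{\kappa+\eta}{2\eta}$.

Suppose that $c\ge0$ on all of $(0,\zeta)$. By \eqref{eq:IFP}, $\tau_c\in(0,\zeta)$ a.s., and $W_{\tau_c}\ge c(\tau_c)\ge0$. Optional sampling gives $\E[W_{\tau_c}]=0$, so $W_{\tau_c}=0$ a.s. Then $\E[\tau_c]=\E[W_{\tau_c}^2]=0$, which is false. Hence $c$ takes a negative value, and (ii) follows by concavity.

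(iv) If $\mu\ge0$, the monotonicity follows from Theorem \ref{thm:main}-(i). Let $\mu<0$. For $0<s\le T_0$ we have
\[
b(s;\sigma)=|\mu|s+\sigma c_\sigma(s),
\]
where $c_\sigma(s)$ is nondecreasing in $\sigma$ and $c_\sigma(s)\ge c(s)\ge0$. Thus $b(s;\cdot)$ is nondecreasing, and the conjecture holds if $T\le T_0$.

If $T>T_0$, choose $s\in(T_0,T\wedge\zeta)$. Then $c(s)<0$. By (iii), $b(s;\sigma)$ tends to $|\mu|s$ as $\sigma\downarrow0$, while $b(s;\sigma)<|\mu|s$ for all small $\sigma>0$. Hence $b(s;\cdot)$ is not nondecreasing.
\end{proof}

\begin{remark}
For constant $\mu\ge0$ and constant volatilities there is a shorter argument. By scaling, the barrier for $(\mu,\sigma)$ is $\sigma$ times the barrier for $(\mu/\sigma,1)$, and the barrier is nonincreasing in the drift by \cite[Section 5.1]{FS}. This argument is not available for a general change of the local volatility.
\end{remark}

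%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Proof of Proposition \ref{prop:barrier} and Lemma \ref{lem:conv}}

The only earlier results used here are Lemma \ref{lem:scheme} and equation \eqref{eq:un}.

\smallskip
\textbf{Step 1.} Let $u^\delta(s,x):=u_{\lceil s/\delta\rceil}(x)$ and $b^\delta(s):=b_{\lceil s/\delta\rceil}$. These functions are uniformly bounded and monotone in each variable. Hence every sequence $\delta\downarrow0$ has a subsequence along which $b^\delta\to b$ pointwise and $u^\delta\to u$ a.e. The limits inherit the monotonicity. Moreover $b\le B$, $\eta\le u\le\kappa$, and $w:=u-\eta$ vanishes a.e.\ on $\{x>b(s)\}$.

Let $\phi\in C_c^\infty(\R_+^2)$ with $\phi(\cdot,0)=0$. Multiply \eqref{eq:un} by $\phi$, integrate and sum by parts, and pass to the limit. This gives
\[
\iint w\big(\phi_s+(a\phi_x)_x-\mu\phi_x-r\phi\big)\,dx\,ds+(\kappa-\eta)a(0)\int\phi_x(s,0)\,ds=\eta\iint k\one_{\{x<b(s)\}}\phi\,dx\,ds .
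\]
Thus $w$ is a bounded weak solution, on $(0,\infty)\times(0,B+1)$, of the \emph{linear} problem
\begin{equation}
\label{eq:linear}
w_s=\cL w-k\eta\one_{\{x<b(s)\}},\qquad w(s,0)=\kappa-\eta,\qquad w(s,B+1)=w(0,x)=0 .
\end{equation}
Such a solution is unique, as one sees by testing with solutions of the adjoint problem. It is the sum of two parts. The first solves the homogeneous equation with the given boundary data, and is smooth away from $(0,0)$. The second has zero data and a bounded source, and belongs to $W^{1,2}_p$ on bounded time intervals for all $p<\infty$ \cite[Chapter IV]{LSU}. Hence, after a modification on a null set, $u$ has the regularity stated in Proposition \ref{prop:barrier}-(ii) and satisfies \eqref{eq:u}. By Sobolev embedding, $u$ and $u_x$ are continuous on $\R_+^2\setminus\{(0,0)\}$.

\smallskip
\textbf{Step 2.} Suppose that $b(s_0-)<b(s_0+)$ for some $s_0\ge0$, where $b(0-):=0$. Then $w(s_0,\cdot)=0$ on $J:=(b(s_0-),b(s_0+))$, and $w_s=\cL w-k\eta$ on $(s_0,\infty)\times J$. Hence $w$ is smooth up to $\{s_0\}\times J$, where $w_s=-k\eta<0$. This contradicts $w\ge0$. So $b$ is continuous with $b(0)=0$.

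For $s>0$ it follows that $u=\eta$ and $u_x=0$ on $\{x\ge b(s)\}$. Since $u(s,0)=\kappa$, we have $b(s)>0$. On $\{0<x<b(s)\}$ the function $u$ is smooth, and $(\gamma au_x)_x=\gamma(u_s+ku)>0$. Therefore $u_x<0$ and $u>\eta$ there.

\smallskip
\textbf{Step 3.} Define
\[
v(s,x):=\eta x-\int_x^\infty w(s,y)\,dy+\eta\int_0^se^{-r(s-t)}\big(\mu(b(t))-rb(t)\big)\,dt .
\]
Then $v_x=u$, and $v(s,x)-\eta x\to0$ uniformly in $x$ as $s\downarrow0$. Integrating \eqref{eq:linear} over $(x,\infty)$, we find that $v_s$ is continuous for $s>0$, and that
\begin{equation}
\label{eq:HJB}
av_{xx}+\mu v_x-rv-v_s=-\eta\int_{b(s)}^{x\vee b(s)}k(y)\,dy\le0 .
\end{equation}
In particular $v\in C^{1,2}((0,\infty)\times\R_+)$. Let $(D,I)$ be admissible, and apply It\^o's formula to $e^{-rt}v(s-t,X_t)$ on $[0,s-\varepsilon]$. The stochastic integral has a bounded integrand. By \eqref{eq:HJB} and $\eta\le v_x\le\kappa$,
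\begin{equation}
\label{eq:verif}
v(s,x)\ge\E\bigg[\int_{[0,s-\varepsilon]}e^{-rt}\big(\eta\,dD_t-\kappa\,dI_t\big)+e^{-r(s-\varepsilon)}v(\varepsilon,X_{s-\varepsilon})\bigg].
\end{equation}
By Gronwall's lemma $\E[\sup_{t\le s}X_t]<\infty$, so we may let $\varepsilon\downarrow0$. An intervention at time $s$ changes the payoff by $e^{-rs}(\eta-\kappa)(I_s-I_{s-})\le0$. Hence $v\ge V$.

\smallskip
\textbf{Step 4.} On $[0,s-\varepsilon]$ the barrier $b(s-t)$ is continuous and bounded away from zero, and the coefficients are Lipschitz. Hence the equation reflected at $0$ and at $b(s-t)$ has a unique strong solution (see S{\l}omi\'nski and Wojciechowski \cite{SW}). This defines the strategy of Proposition \ref{prop:barrier}-(iii) on $[0,s)$, and we take no action at time $s$.

Along this strategy the left-hand side of \eqref{eq:HJB} vanishes, $D$ increases only where $v_x=\eta$, and $I$ increases only where $v_x=\kappa$. Since $X$ is bounded, It\^o's formula for $e^{-rt}v(s-t,X_t)$ and for $e^{-rt}X_t$ shows that
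\[
\int_{[0,s-\varepsilon]}e^{-rt}\big(\eta\,dD_t-\kappa\,dI_t\big)\qquad\text{and}\qquad\int_{[0,s-\varepsilon]}e^{-rt}\big(dD_t-dI_t\big)
\]
are bounded in $L^1$, uniformly in $\varepsilon$. As $\kappa\ne\eta$, the strategy is admissible. It gives equality in \eqref{eq:verif}, so it is optimal and $v=V$. This proves Proposition \ref{prop:barrier}.

Finally, $b(s)=\inf\{x:V_x(s,x)=\eta\}$ does not depend on the subsequence chosen in Step 1. This proves Lemma \ref{lem:conv}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
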